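# Avoiding forbidden bands in division problems with continuous preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-disposable commodity is divided among $n$ agents whose preferences are continuous and have a unique peak, but are otherwise arbitrary. We ask how large a set of worst amounts a rule can promise every agent to avoid. If size is measured by a uniformly random division, the answer is $(1-1/n)^{n-1}>1/e$ for every $n$, exactly as with single-peaked preferences. For $n=2$ and for $n\geq 10$, the answer equals the single-peaked one for every measure with a nonincreasing log-concave density. For $3\le n\le 9$ we obtain this up to a factor $2^{1-1/n}-1$. Whenever it is positive, the optimal promise is kept by an *efficient* and *non-obviously manipulable* extension of the uniform rule.

## 1 Introduction

In the division problem of Sprumont (1991), a fixed amount of a commodity must be shared in full among agents with single-peaked preferences. Arribillaga and Bonifacio (2025) drop single-peakedness and assume only that each preference has a unique peak. Their leading example is a farmer who loses a subsidy if his water allotment falls in a "forbidden band". They require non-obvious manipulability (Troyan and Morrill, 2020), together with unanimity, own-peak-onliness, and the equal division guarantee. The resulting "agreeable" rules give each agent either his peak or equal division.

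If equal division lies in the forbidden band, an agreeable rule does not protect the farmer. This suggests a question: *how large a forbidden set can a non-obviously manipulable rule promise to avoid?* Forbidden sets may differ across agents and consist of any number of bands. Since nothing can be thrown away, the amounts assigned must avoid these sets and still add up exactly to the endowment $\Omega$.

We measure sets with a probability distribution $\mu$ supported on a subinterval of $[0,\Omega]$, called a yardstick. A rule is "$q$-safe" if every agent always finds his allotment at least as good as a draw from $\mu$ with probability at least $q$. Such a rule avoids every forbidden set of measure below $q$. With single-peaked preferences the best possible $q$ is easily seen to be
$$\tau(\mu)=\min\{\mu[0,\Omega/n],\ \mu[\Omega/n,\Omega]\}.$$

Our results concern continuous preferences with a unique peak. No own-peak-only rule is $q$-safe for any $q>0$ (Proposition 1). In contrast, any positive level of safety that some rule attains is also attained by an efficient and non-obviously manipulable rule (Theorem 1).

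The main work is to find the best level. If $\mu$ has a nonincreasing log-concave density, and $n=2$ or $n\ge 10$, it is exactly $\tau(\mu)$ (Theorem 2). Thus arbitrary forbidden sets are no harder to avoid than forbidden tails. For $3\le n\le9$ we prove only an approximation for this whole class. We do obtain equality for every $n$ when $\mu$ is an agent's share in a uniformly random division (Theorem 3), and when $\mu$ is uniform on an interval $[0,c]$ (Proposition 2). Neither assumption on the density can be dropped from Theorem 2 (Examples 1 and 2).

Safety adapts the quantile shares of Babichenko et al. (2024), and is related to the veto power of Moulin (1981). For the random-division yardstick, the union bound used by Babichenko et al. gives $q=1/n$. They observe that this is tight when agents may veto arbitrary sets of *allocations*. We know of no better earlier bound for our domain, and Theorem 3 raises it to $(1-1/n)^{n-1}$. For indivisible goods and monotone valuations, Babichenko et al. and Jain et al. (2026) derive constant quantiles from the rainbow Erdős matching conjecture. The latter also give an unconditional result for a thinned benchmark. Their arguments rely on monotonicity. For convex preferences, our constant is that of Grünbaum's (1960) centroid inequality, brought to social choice by Caplin and Nalebuff (1988). Without monotonicity or convexity, Bogomolnaia and Moulin (2023) establish the "minMax" guarantee. In our model equal division meets that guarantee, so it implies no positive level of safety.

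Our main tool is instead the continuous form of Mann's theorem on sums of sets. Lev (2006) studies a nearby question, on the semigroup generated by one set of large Lebesgue measure. The link between worst-case guarantees and incentives is familiar from Babaioff and Feige (2022) and Ortega and Segal-Halevi (2022). In particular, Babichenko et al. note that truth-telling maximizes a quantile share, and Theorem 1 builds on this idea.

Section 2 sets up the model, and Section 3 gives the negative results. Section 4 constructs the rule and computes the optimal safety. Section 5 treats other yardsticks, and Section 6 concludes.

## 2 Preliminaries

An endowment $\Omega>0$ is divided among the agents in $N=\{1,\dots,n\}$, with $n\ge2$. Let $\mathcal U$ be the set of continuous preferences $R_i$ on $[0,\Omega]$ with a unique peak $t(R_i)$, and let $P_i$ denote strict preference. (Arribillaga and Bonifacio do not assume continuity. We use it to ensure that efficient allotments exist.) A **rule** is a function $\varphi:\mathcal U^n\to X$, where $X=\{x\in\mathbb R^n_+:\sum_i x_i=\Omega\}$. Agent $i$'s **option set** is $O^\varphi(R_i)=\{\varphi_i(R_i,R_{-i}):R_{-i}\in\mathcal U^{n-1}\}$.

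**Efficiency:** At no profile $R$ is $\varphi(R)$ Pareto dominated by an element of $X$.

**Own-peak-onliness:** $\varphi_i(R)$ depends on $R_i$ only through $t(R_i)$.

**Equal division guarantee:** $t(R_i)=\Omega/n$ implies $\varphi_i(R)=\Omega/n$.

A report $R_i'$ is an **obvious manipulation** at $R_i$ if it is profitable against some $R_{-i}$ and, for each $x'\in O^\varphi(R_i')$, some $x\in O^\varphi(R_i)$ satisfies $x'P_ix$.

**Non-obvious manipulability:** No agent has an obvious manipulation at any preference.

We use two standard facts about the **uniform rule** (Sprumont, 1991). At single-peaked profiles it is efficient, and it gives each agent an amount between his peak and $\Omega/n$.

A **yardstick** is a probability measure $\mu$ on $[0,\Omega]$ that has a density $f$ and whose support is an interval. It is **regular** if $f$ is nonincreasing and log-concave on $[0,\Omega]$, possibly vanishing near $\Omega$. Uniform distributions on $[0,c]$ and truncated exponentials are regular. So is the **random-division yardstick**, the law of $x_i$ when $x$ is uniform on $X$. It satisfies $\mu[x,\Omega]=(1-x/\Omega)^{n-1}$.

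The **rank** of an amount $x$ at $R_i$ is $\mu\{y:xR_iy\}$.

**$q$-safety:** For each $R$ and each $i$, the rank of $\varphi_i(R)$ at $R_i$ is at least $q$.

Let $v(\mu)$ be the supremum of those $q$ for which some rule is $q$-safe.

We write $|\cdot|$ for Lebesgue measure. The following continuous version of the theorems of Mann and Dyson is due to Macbeath (1961) and Nathanson (1980).

**Fact 1.** *Let $D_1,\dots,D_k$ be measurable sets of positive reals, each with infimum $0$, and let $\gamma\le1$. If $\sum_j|D_j\cap[0,t]|\ge\gamma t$ for all $t\in[0,x]$, then $(D_1+\dots+D_k)\cap[0,x]$ has inner measure at least $\gamma x$.*

We also use Prékopa's (1973) theorem: integrating a jointly log-concave function over one of its variables gives a log-concave function.

## 3 Negative results

**Proposition 1.** *Let $\mu$ be a yardstick.*

*(i) A rule that satisfies own-peak-onliness or the equal division guarantee is not $q$-safe for any $q>0$.*

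*(ii) On single-peaked profiles the highest attainable safety is $\tau(\mu)$, and the uniform rule attains it. Hence $v(\mu)\le\tau(\mu)\le 1/2$.*

*Proof.* (i) When all peaks are $0$, some agent receives an amount $x>0$. Under own-peak-onliness he still receives $x$ when his peak is $0$ and $x$ is his unique worst amount, which has rank $0$. Under the equal division guarantee, an agent receives $\Omega/n$ whenever all other peaks are $\Omega/n$, even if it is his unique worst amount.

(ii) If all preferences are strictly increasing, someone receives at most $\Omega/n$, with rank at most $\mu[0,\Omega/n]$. Strictly decreasing preferences give the bound $\mu[\Omega/n,\Omega]$. Conversely, a single-peaked agent finds $\Omega/n$ at least as good as every point of one of these two intervals, and the uniform rule gives him something at least as good as $\Omega/n$. ∎

In particular, no agreeable rule has positive safety.

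## 4 Positive results without own-peak-onliness

### 4.1 Safe rules: definition and incentives

Nonempty closed sets $A_1,\dots,A_n\subseteq[0,\Omega]$ form a **blocking family** if $\Omega\notin A_1+\dots+A_n$. We write $B_i=[0,\Omega]\setminus A_i$ for the forbidden sets.

Given $q\in(0,1)$, let $A(R_i)$ be the set of amounts with rank at least $q$. Let $u$ be a continuous representation of $R_i$. By right-continuity of distribution functions, there is a least $c$ with $\mu\{u\le c\}\ge q$. Then
$$A(R_i)=\{u\ge c\},\qquad \mu\{u<c\}\le q\le\mu\{u\le c\}.\tag{1}$$
So $A(R_i)$ is closed, contains the peak, and has measure at least $1-q$.

**Lemma 1.** *For a yardstick $\mu$ and $q\in(0,1)$, the following are equivalent:*

*(a) some rule is $q$-safe;*

*(b) each blocking family has $\mu(B_i)\ge q$ for some $i$;*

*(c) each blocking family has $\mu(B_i)>q$ for some $i$.*

*Proof.* (a)⇒(b). Suppose $\mu(B_i)<q$ for all $i$. Pick $t_i\in A_i$, and give agent $i$ the utility $-\operatorname{dist}(x,A_i)-\varepsilon|x-t_i|$. An amount farther than $\varepsilon\Omega$ from $A_i$ is worse than all of $A_i$, so its rank is below $q$. A $q$-safe rule therefore puts each agent $i$ within $\varepsilon\Omega$ of $A_i$. Letting $\varepsilon\to0$ gives $\Omega\in\sum_iA_i$.

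(b)⇒(c). Suppose $\mu(B_i)\le q$ for all $i$. The support of $\mu$ is an interval, so replacing $A_i$ by its closed $\varepsilon$-neighborhood strictly lowers $\mu(B_i)$ unless it is already $0$. By (b), the neighborhoods do not block. Let $\varepsilon\to0$.

(c)⇒(a). By (1), the set $X\cap\prod_iA(R_i)$ is nonempty at every profile. ∎

By (b), the supremum $v(\mu)$ is attained. Suppose it is positive, and take $q=v(\mu)$. Say that agent $i$ **can absorb** at $R$ if $\Omega-\sum_{j\ne i}t(R_j)\in A(R_i)$.

**Absorption rule:**

1. If all preferences are single-peaked, apply the uniform rule.
2. Otherwise, if some agent can absorb, take the first such agent. Give all others their peaks, and give him the remainder.
3. Otherwise, start from the nonempty compact set $X\cap\prod_iA(R_i)$. Keep agent 1's best elements, then agent 2's best among those, and so on. Break any remaining tie in a fixed way.

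**Theorem 1.** *Let $\mu$ be a yardstick with $v(\mu)>0$. The absorption rule is $v(\mu)$-safe, efficient, and non-obviously manipulable.*

*Proof.* Safety follows from Proposition 1(ii) in case 1, and from the definition in the other cases.

Efficiency is known in case 1. In case 2, any other allotment moves some agent off his peak. In case 3, a Pareto improvement would also lie in $\prod_iA(R_i)$, contrary to the selection.

Next we show that $O^\varphi(R_i)=A(R_i)$. Safety gives one inclusion. For the other, take $x\in A(R_i)$, and set $p=(\Omega-x)/(n-1)$ and $y=p+x-t(R_i)$. Give each $j\ne i$ a preference with peak $p$ that is not single-peaked. If $y\in[0,\Omega]\setminus\{p\}$, make $y$ its unique worst amount. Agent $i$ can absorb $x$, whereas any other agent would have to absorb $y$. If $x=t(R_i)$, everyone receives his peak. Otherwise only $i$ can absorb. In both cases he receives $x$.

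Finally, fix $R_i$ and $R_i'$, and let $u$ and $c$ be as in (1) for $R_i$. The closed sets $A(R_i')$ and $\{u\le c\}$ have measures at least $1-q$ and $q$. If they were disjoint, they would split the support of $\mu$ into two nonempty closed parts, which is impossible for an interval. So some $x'\in O^\varphi(R_i')$ has $u(x')\le c$. It is not strictly better than any element of $O^\varphi(R_i)=\{u\ge c\}$. Hence $R_i'$ is not an obvious manipulation. ∎

### 4.2 Optimal safety for regular yardsticks

**Theorem 2.** *Let $\mu$ be a regular yardstick.*

*(i) For every $n\ge2$,*
$$v(\mu)\ \ge\ \min\{\mu[\Omega/n^2,\Omega/n],\ \mu[\Omega/n,\Omega]\}\ \ge\ (2^{1-1/n}-1)\,\tau(\mu).$$

*(ii) If $n=2$ or $n\ge10$, then $v(\mu)=\tau(\mu)$.*

In all remaining proofs and examples we normalize $\Omega=n$, so that equal division is $1$. We extend $f$ by zero to $[0,\infty)$.

The idea is to find, for each agent, a point beyond which his acceptable set has density at least $1/n$. By Fact 1, the agents can then jointly reach every total above the sum of these points.

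Let $C\subseteq[0,\infty)$ be closed and contain a half-line, and let $\theta\in(0,1]$. Call $b\ge0$ a **$\theta$-base** of $C$ if
$$|C\cap[b,b+t]|\ge\theta t\quad\text{for all }t\ge0.$$
A base belongs to $C$. Sums of closed subsets of $[0,\infty)$ are closed. Applying Fact 1 to the sets $(C_j-b_j)\cap(0,\infty)$ shows that **bases add**: if $b_j$ is a $\theta_j$-base of $C_j$ and $\sum\theta_j\le1$, then $\sum b_j$ is a $(\sum\theta_j)$-base of $\sum C_j$.

For $\theta<1$, the classical rising-sun argument provides a base. The continuous function $s\mapsto|C\cap[0,s]|-\theta s$ tends to infinity. Its smallest minimizer $b$ is the smallest $\theta$-base of $C$, and
$$|C\cap[s,b]|\le\theta(b-s)\quad\text{for all }s\in[0,b].\tag{2}$$

Given a blocking family, let $C_i=A_i\cup[n,\infty)$ and $m_i=\min A_i$. Let $a_i$ be the smallest $(1/n)$-base of $C_i$, so that $m_i\le a_i\le n$. Define
$$h(a)=\mu[a/n,a].$$
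By Prékopa's theorem $h$ is log-concave. Hence its minimum over a compact interval is attained at an endpoint.

**Lemma 2.** *Let $\mu$ be regular, and consider a blocking family.*

*(i) Partition $N$ into groups $G$, and let $b_G$ be a $(\#G/n)$-base of $\sum_{i\in G}C_i$. Then $\sum_G b_G\ge n$. In particular, $\sum_ia_i\ge n$.*

*(ii) Let $0\le m\le m_i$, $w\ge 0$, and $\theta\in(0,1)$. If $|C_i\cap[0,m+w]|\le\theta w$, then*
$$\mu(B_i\cap[0,m+w])\ge\mu[0,m]+\mu[m+\theta w,m+w].$$
*In particular, $\mu(B_i\cap[0,a_i])\ge h(a_i)$.*

*(iii) If $J=[p-r,p+r]\subseteq[0,n]$ and $2p\notin A_i+A_j$, then $\mu(B_i\cap J)+\mu(B_j\cap J)\ge2\mu[p,p+r]$.*

*Proof.* (i) The number $b=\sum b_G$ is a $1$-base of the closed set $\sum_iC_i$, which therefore contains $[b,\infty)$. A total below $n$ uses no summand from $[n,\infty)$. So if $b<n$, the compact set $\sum_iA_i$ contains $[b,n)$, and hence $n$. This is a contradiction.

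(ii) The set $B_i$ contains $[0,m)$ and a subset of $[m,m+w]$ of length at least $(1-\theta)w$. As $f$ is nonincreasing, such a subset has measure at least $\mu[m+\theta w,m+w]$. For the last claim, take $m=0$ and $w=a_i$, and use (2).

(iii) For each $x\in J$, either $x\in B_i$ or $2p-x\in B_j$. So the left side is at least $\int_J\min\{f(x),f(2p-x)\}\,dx=2\mu[p,p+r]$. ∎

The next lemma reduces all regular yardsticks to one numerical inequality. Let $\Gamma(\theta,\rho)=2^{-\theta\rho}-2^{-\rho}$.

**Lemma 3.** *Let $\mu$ be regular with $\tau(\mu)>0$. Let $\theta\in(0,1)$ and $\rho>1$ satisfy $\Gamma(\theta,\rho)\ge1/2$. Then, for $m\in[0,1)$ and $w=\rho(1-m)$,*
$$\mu[0,m]+\mu[m+\theta w,m+w]\ge\tau(\mu).$$

*Proof.* The hypothesis implies $\theta\rho<1$. The tail $S(x)=\mu[x,\infty)$ is log-concave by Prékopa's theorem. Put $s=S(1)>0$ and $\sigma=S(m)/s\ge1$.

The functions $y\mapsto S(m+y(1-m))$ and $y\mapsto s\sigma^{1-y}$ agree at $y=0$ and $y=1$. By log-concavity, the first is at least the second at $y=\theta\rho$, and at most the second at $y=\rho$. Therefore
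$$\mu[m+\theta w,m+w]\ge s\,\psi(\sigma),\qquad\text{where }\psi(\sigma)=\sigma^{1-\theta\rho}-\sigma^{1-\rho}.$$
The function $\psi$ is increasing and concave, with $\psi(1)=0$ and $\psi(2)=2\Gamma(\theta,\rho)\ge1$. Hence
$$s\,\psi(\sigma)\ge s\min\{\sigma-1,1\}=\min\{\mu[m,1],\mu[1,n]\}.$$
Adding $\mu[0,m]$ finishes the proof. ∎

*Proof of Theorem 2.* Write $\tau=\tau(\mu)$. We may assume $\tau>0$. Throughout, we use Lemma 1(b).

(i) In a blocking family, some $a_i$ lies in $[1,n]$ by Lemma 2(i). Then $\mu(B_i)\ge h(a_i)\ge\min\{h(1),h(n)\}$, which gives the first inequality.

For the second, let $s=\mu[1,n]=h(n)\geq\tau$. Log-concavity of the tail gives $h(1)\ge s^{1/n}-s$. This expression is concave in $s$ and vanishes at $0$ and $1$. Comparing with its value at $1/2$ shows that it is at least $(2^{1-1/n}-1)\min\{s,1-s\}$.

(ii) By Proposition 1, only $v(\mu)\ge\tau$ is needed. For $n=2$, apply Lemma 2(iii) with $p=r=1$.

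Let $n\ge10$. Direct evaluation gives
$$\Gamma(\tfrac1{10},1.3)>0.507,\qquad\Gamma(\tfrac15,1.94)>0.503,\qquad\Gamma(\tfrac15,2.6)>0.532.$$
The function $\Gamma$ is decreasing in $\theta$ and log-concave in $\rho$. So Lemma 3 applies to $(1/n,1.3)$, and to $(2/n,\rho)$ for every $\rho\in[1.94,2.6]$.

Suppose a blocking family has $\mu(B_i)<\tau$ for all $i$. Then $m_i<1$. Put $d_i=1-m_i>0$.

**Step 1: $a_i<1+0.3\,d_i$ for each $i$.** Lemma 3 with $m=0$ gives $h(1.3)\ge\tau$. Also $h(n)\ge\tau$. Thus $h\ge\tau$ on $[1.3,n]$, and $a_i<1.3$ by Lemma 2(ii).

Let $w=a_i-m_i<1.3$. If the claim fails, then $w\ge1.3\,d_i$, and so $m=1-w/1.3$ lies in $[0,m_i]$. By (2),
$$|C_i\cap[0,m+w]|\le|C_i\cap[m_i,a_i]|\le w/n.$$
Lemmas 2(ii) and 3 give $\mu(B_i)\ge\tau$, a contradiction.

**Step 2: if $i\ne j$ and $d_i\le d_j$, the smallest $(2/n)$-base $z$ of $C_i+C_j$ satisfies $z<2-0.06\,d_i$.** Since bases add, $z\le a_i+a_j<2.6$. Let $w=z-m_i-m_j$. If the claim fails, then
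$$2.6>w\ge d_i+d_j-0.06\,d_i\ge1.94\,d_i.$$
Put $m=\max\{0,1-w/1.94\}$. Then $m\le m_i$, and $w=\rho(1-m)$ for some $\rho\in[1.94,2.6]$. Since $C_i+m_j\subseteq C_i+C_j$, inequality (2) gives
$$|C_i\cap[0,m+w]|\le|C_i\cap[m_i,m_i+w]|\le|(C_i+C_j)\cap[m_i+m_j,z]|\le 2w/n.$$
Again Lemmas 2(ii) and 3 give $\mu(B_i)\ge\tau$, a contradiction.

**Step 3: conclusion.** If $n$ is even, split $N$ into pairs. By Step 2, their bases sum to less than $n$.

If $n$ is odd, leave out an agent $k$ with the smallest $d_k$, and pair the rest. There are at least five pairs. By Steps 1 and 2, their bases and $a_k$ sum to less than
$$(n-1)-5(0.06)\,d_k+1+0.3\,d_k=n.$$
Either case contradicts Lemma 2(i). ∎

### 4.3 Optimal safety against a random division

**Theorem 3.** *For the random-division yardstick and every $n\ge2$,*
$$v(\mu)=\left(1-\tfrac1n\right)^{n-1}.$$

*Proof.* Here $\mu[1,n]=(1-1/n)^{n-1}\le1/2$, so this number is $\tau=\tau(\mu)$. The case $n=2$ is covered by Theorem 2(ii). Next,
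$$h(1)=\tau\cdot\left((1+1/n)^{n-1}-1\right).$$
The sequence $(1+1/n)^{n-1}$ is increasing and exceeds $2$ at $n=5$. So Theorem 2(i) settles all $n\ge5$. In the two remaining cases, suppose a blocking family has $\mu(B_i)<\tau$ for all $i$.

**Case 1: $n=4$.** Put $\nu=64\mu$, so that $\nu[x,4]=(4-x)^3$ and $\nu(B_i)<27$. We have
$$64h(0.96)>25,\qquad64h(1.12)>27,\qquad64h(4)=27,\qquad\nu[0,0.68]>27.$$
Hence $a_i<1.12$ and $m_i<0.68$ for all $i$.

Label the agents so that $a_1\ge\dots\ge a_4$. As $\sum a_i\ge4$, we have $a_2>(4-1.12)/3=0.96$. By Lemma 2(ii), $\nu(B_i\cap[0,1.12])>25$ for $i=1,2$.

Let $p=(4-m_3-m_4)/2\in(1.32,2]$. Then $2p\notin A_1+A_2$, and $[p-0.2,p+0.2]$ lies to the right of $1.12$. By Lemma 2(iii),
$$\nu(B_1)+\nu(B_2)>50+2\nu[p,p+0.2]\ge50+2\nu[2,2.2]=54.336.$$
This contradicts $\nu(B_i)<27$.

**Case 2: $n=3$.** Put $\nu=9\mu$, so that $\nu[x,3]=(3-x)^2$ and $\nu(B_i)<4$. We have $9h(a)=4a-\frac89a^2\ge4$ on $[\frac32,3]$, and $\nu[0,\frac45]>4$. Hence $a_i<\frac32$ and $m_i<\frac45$ for all $i$.

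Label the agents so that $m=m_3$ is the smallest of the $m_i$. By Lemma 2(i), $\frac32<a_1+a_2<3$. Let $\{i,j\}=\{1,2\}$, and abbreviate $a=a_i$ and $b=a_j$. Define
$$E_i=\nu(B_i\cap[a,3]),\qquad Q_i=\tfrac{3+m}2+\tfrac23(b-a).$$
Note that $Q_i>0$ and $Q_1+Q_2=3+m$. By (2) and Lemma 2(ii) with $w=a-m$,
$$E_i<4-\nu[0,m]-\nu\left[\tfrac{2m+a}3,a\right]=4-4a+\tfrac89a^2-2m-\tfrac49am+\tfrac59m^2.$$
Substituting this bound and expanding,
$$Q_i^2-(m+b)^2-E_i>\tfrac49\left(a+b-\tfrac32\right)(3-a-b)+\left(\tfrac14-\tfrac{b^2}9\right)+m\left(\tfrac72-\tfrac43b-\tfrac29a-\tfrac{47}{36}m\right).$$
Each of the three terms on the right is nonnegative, by the bounds on $a$, $b$, and $m$. Thus
$$(m+a_j)^2+E_i<Q_i^2.\tag{3}$$
In particular $m+a_j<Q_i$. Adding these two inequalities shows that $T=3-m-a_1-a_2$ is positive.

Let $W_i=[a_i,3-m-a_j]$, an interval of length $T$, and let $\ell_i=|B_i\cap W_i|$. As the density is decreasing,
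$$E_i\ge(m+a_j+\ell_i)^2-(m+a_j)^2.$$
By (3), $m+a_j+\ell_i<Q_i$. Adding gives $\ell_1+\ell_2<T$.

The reflection $x\mapsto3-m-x$ maps $W_1$ onto $W_2$. So some $x\in A_1$ has $3-m-x\in A_2$. Since $m\in A_3$, the family does not block, a contradiction. ∎

## 5 Further results

By Proposition 1, no yardstick allows safety above $1/2$. This bound is attained for every number of agents.

**Proposition 2.** *If $\mu$ is uniform on $[0,c]$, where $0<c\le\Omega$, then $v(\mu)=\tau(\mu)$ for every $n\ge2$. In particular, $v(\mu)=1/n$ for $c=\Omega$, and $v(\mu)=1/2$ for $c=2\Omega/n$.*

*Proof.* We use Raikov's (1939) inequality: nonempty compact subsets $K,K'$ of a circle of length $L$ satisfy $|K+K'|\ge\min\{L,|K|+|K'|\}$.

If $c\le1$, then $\tau(\mu)=0$. Otherwise let $r=\min\{1,c-1\}$, so that $\tau(\mu)=r/c$. Suppose $\mu(B_i)<r/c$ for all $i$. Then $A_i\cap(1-r,1+r)$ contains a compact set $K_i$ with $|K_i|>r$.

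Each $K_i$ embeds in the circle $\mathbb R/nr\mathbb Z$. By Raikov's inequality their sum has full measure there and, being compact, is the whole circle. So there are $x_i\in K_i$ with $\sum x_i\equiv n \pmod{nr}$. Since $|\sum x_i-n|<nr$, we get $\sum x_i=n$. Now apply Lemma 1. ∎

Both parts of regularity are needed for the equality in Theorem 2.

**Example 1 (nonincreasing, not log-concave).** Let $n\ge3$ and $\varepsilon=1/10$. Let $\mu$ be the average of the uniform distributions on $[0,\varepsilon]$ and $[0,n]$, so that $\tau(\mu)=\frac{n-1}{2n}\ge\frac13$. For each $i$, take
$$A_i=[0,\varepsilon]\cup[\tfrac n2+\varepsilon,\ n-n\varepsilon].$$
A sum with at most one term from the upper interval is below $n$, and any other sum is above $n$. The family therefore blocks. As $\mu(B_i)=0.3$, we have $v(\mu)<\tau(\mu)$. ◊

**Example 2 (log-concave, not nonincreasing).** Let $f$ be zero on $[0,\frac12)$ and proportional to $4^{-x}$ on $[\frac12,n]$. Then $\tau(\mu)=\mu[1,n]$. For small $\delta>0$, take
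$$A_i=[\tfrac12,1-\delta]\cup[\tfrac{n+1}2+\delta,\ n].$$
A sum with no term from the upper interval is below $n$, and any other sum is above $n$. As $\delta\to0$, we have $\mu(B_i)\to\mu[1,\frac{n+1}2]<\tau(\mu)$. Hence $v(\mu)<\tau(\mu)$. ◊

## 6 Final remarks

The table lists the best safety available for continuous preferences with a unique peak. Whenever $v(\mu)$ is positive, an efficient and non-obviously manipulable rule attains it.

| Yardstick | Agents | Own-peak-only rules | All rules |
|---|---|---|---|
| Random division | $n\ge2$ | $0$ | $(1-1/n)^{n-1}$ |
| Uniform on $[0,2\Omega/n]$ | $n\ge2$ | $0$ | $1/2$ |
| Any regular | $n=2$ or $n\ge10$ | $0$ | $\tau(\mu)$ |
| Any regular | $3\le n\le9$ | $0$ | between $(2^{1-1/n}-1)\tau(\mu)$ and $\tau(\mu)$ |

In the first three rows, giving up single-peakedness costs no safety, provided the rule may ask agents for more than their peaks. We have not determined whether the upper bound in the last row is always attained.
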